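# Robust Inventory Management: Exact Min-Max Ordering Plans for Lattice Uncertainty Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize the worst-case total cost of a continuous-time inventory system with backlogging, linear costs, and no ordering capacity. The demand rate lies in $[a,b]$ and its time average lies in $[\mu_a,\mu_b]$. Wagner (2018) gave a closed-form static plan for a surrogate of this problem, in which a different demand path may be charged at each instant. We solve the static problem itself in closed form. With purchase, holding, and shortage costs $c,h,s$ and horizon $T$, our plan uses only the rates $b$, $a$, $a-s(b-a)/h$, and $0$. Its worst-case cost is strictly smaller than that of the earlier plan whenever demand is uncertain and $0<c<sT$. The solution follows from a formula that holds for every bounded family of nondecreasing cumulative demand paths closed under pointwise maximum and minimum. For such families that contain their envelopes, the earlier plan loses a factor of at most $1+s/(s+h)$, and this factor is sharp. For the original uncertainty set, we also reduce the fully adaptive periodic-review problem to an exact recursion with one scalar decision per review.

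**Keywords:** inventory management • robust optimization • optimal control • supermodularity

## 1. Introduction

The worst-case cost of an ordering plan is its largest total cost along any one admissible demand path. Evaluating it means maximizing a convex function, so many robust inventory models replace it with a surrogate that takes the worst case separately at each instant. The surrogate can charge for very low cumulative demand at one moment and very high cumulative demand at the next, even when no admissible path does both.

Wagner (2018, Theorem 1) minimizes the surrogate in closed form for an uncertainty set suggested by the strong law of large numbers. In this paper we keep that set, the costs, and the information available to the planner, and we minimize the worst-case cost itself. The answer is again a closed form, with different rates and switching times. Throughout, there is one product, lead times are zero, unmet demand is backlogged, and there are no fixed costs or capacities.

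### 1.1. Literature Review

Three lines of work bear on ours: (1) surrogate models, (2) exact min-max models, and (3) supermodular optimization.

Bertsimas and Thiele (2006) show that the surrogate model with budgets of uncertainty is a deterministic problem with a modified demand. Mamani et al. (2017) obtain closed forms for sets based on the central limit theorem. Wagner (2018), the starting point of this paper, obtains closed forms in continuous time, together with rolling-horizon variants.

For the exact problem, Bienstock and Özbay (2008) use decomposition and Agra et al. (2016) use dynamic programming. Gorissen and den Hertog (2013), Ardestani-Jaafari and Delage (2016), and Rodrigues et al. (2021) study reformulations and tractable approximations, which are exact in certain cases. Guillaume et al. (2020) give polynomial algorithms for one budgeted model of cumulative demand and prove NP-hardness for another. The closest explicit solution we know is that of Guillaume et al. (2012, Theorem 2). They show that a weighted average of the two extreme demand paths is optimal in discrete time when demands range over independent intervals and there is no purchase cost. We allow both a purchase cost and constraints that link demand across time. The weighted average, even when stopped early as in Wagner (2018), is then generally not optimal.

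Our main proof combines classical ideas. Maximization over a lattice preserves supermodularity (Topkis 1978). The marginal values of a supermodular function along a chain bound it on all sets (Edmonds 1970, Shapley 1971). Monotonicity can be restored by passing to a concave envelope, as in the ironing of Myerson (1981); see also Fujishige (1980). In robust optimization, Iancu et al. (2013) use lattices and supermodularity to establish the optimality of affine policies. The additional observation here is that ironing preserves the Edmonds–Shapley bound, because cumulative demand is nondecreasing.

### 1.2. Contributions

1. For every demand lattice (Definition 1), we give a formula for an optimal static plan and its worst-case cost (Theorem 1). The formula requires only the maxima of a one-parameter family of linear functionals.
2. For the set of Wagner (2018), we evaluate the formula explicitly (Theorem 2).
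3. We prove that the improvement on that set is strict when $0<c<sT$ and demand is uncertain. We also find the largest possible loss of the earlier plan over lattices that contain their envelopes (Theorem 3).
4. We extend the formula to time-varying costs that satisfy a monotonicity condition, including discounting, and to initial inventory. For the original set, we solve the fully adaptive periodic-review problem (Theorem 4). This last solution is a recursion, not a closed form.

### 1.3. Paper Outline

Section 2 describes the uncertainty sets. Sections 3 and 4 treat the static and dynamic problems, Section 5 gives numerical examples, and Section 6 concludes. Two secondary proofs are deferred to the appendix.

## 2. Robust Uncertainty Sets with a Lattice Structure

Let $T>0$ and $0\le a\le\mu_a\le\mu_b\le b$, with $a<b$. The set studied by Wagner (2018) is

$$\Omega=\Big\{d\in\mathscr L^2[0,T]:\ \mu_a\le\frac1T\int_0^Td(t)\,dt\le\mu_b,\ \ a\le d(t)\le b\ \ \forall t\Big\}.$$

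We work with cumulative demand $D(t)=\int_0^td$, and write $\mathcal D_\Omega$ for the resulting family. The symbols $\vee$ and $\wedge$ denote maximum and minimum, and $\operatorname{med}$ denotes the median of three numbers.

**Definition 1.** A *demand lattice* is a nonempty family $\mathcal D$ of nondecreasing functions $[0,T]\to[0,M]$, for some $M<\infty$, such that $D\vee E$ and $D\wedge E$ belong to $\mathcal D$ whenever $D$ and $E$ do. Its *envelopes* are the pointwise infimum $\underline D$ and supremum $\bar D$.

If two functions satisfy an inequality $D(v)\le D(u)+U$, then so do their maximum and minimum. Upper and lower bounds on the demand in a time window have this form, and rate bounds amount to such bounds on all windows. Hence any consistent collection of window bounds on nonnegative demand, with bounded total, defines a demand lattice. This covers seasonal rate bounds and bounds on partial sums.

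In particular, $\mathcal D_\Omega$ is a demand lattice. With

$$m_a=\frac{(\mu_a-a)T}{b-a},\qquad m_b=\frac{(\mu_b-a)T}{b-a},$$

its envelopes are

$$\underline D(t)=at+(b-a)(t-T+m_a)^+,\qquad \bar D(t)=at+(b-a)(t\wedge m_b),\tag{1}$$

and both belong to $\mathcal D_\Omega$.

## 3. Static Robust Inventory Management

Let $c\ge0$ and $h,s>0$ be the purchase, holding, and shortage costs. Put

$$\ell(y)=\max\{hy,-sy\},\qquad \alpha=\frac h{s+h},\qquad\beta=\frac s{s+h},\qquad A=T-\frac cs.$$

A *plan* is a nondecreasing function $Q:[0,T]\to[0,\infty)$ that records cumulative orders. This includes $Q(t)=\int_0^tq$ for every nonnegative ordering rate $q\in\mathscr L^2[0,T]$, and it also permits impulses. Our problem is

$$Z^*=\min_QZ(Q),\qquad Z(Q)=cQ(T)+\sup_{D\in\mathcal D}\int_0^T\ell\big(Q(t)-D(t)\big)\,dt.\tag{2}$$

The model of Wagner (2018) is obtained by moving the supremum inside the integral.

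For later use, we allow an additional bounded term $R:\mathcal D\to\mathbb R$ that satisfies

$$R(D\vee E)+R(D\wedge E)\ge R(D)+R(E).\tag{3}$$

Problem (2) corresponds to $R=0$. Define

$$W(Q)=\sup_{D\in\mathcal D}\Big\{R(D)+\int_0^T\ell(Q-D)\Big\},\qquad
\Phi(x)=\sup_{D\in\mathcal D}\Big\{R(D)-h\int_0^xD+s\int_x^TD\Big\}.\tag{4}$$

The function $\Phi$ is nonincreasing and $(s+h)M$-Lipschitz. Its least concave majorant $\hat\Phi$ on $[0,T]$ has the same two properties. Call $x$ a *contact point* if $\hat\Phi(x)=\Phi(x)$. The contact points form a closed set containing $0$ and $T$, and $\hat\Phi$ is affine on each interval of the complement.

Define the *equivalent demand*

$$G=-\frac{\hat\Phi'}{s+h},$$

using the right derivative on $[0,T)$ and the left derivative at $T$. It is nondecreasing, with values in $[0,M]$. The quantity

$$W_0=\hat\Phi(x)+h\int_0^xG-s\int_x^TG\tag{5}$$

does not depend on $x$. Averaging its values at $0$ and $T$ with weights $\alpha$ and $\beta$ gives $W_0=\alpha\Phi(0)+\beta\Phi(T)$.

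The following lemma bounds the worst-case cost on both sides in terms of the single function $G$.

**Lemma 1.** *Let $\mathcal D$ be a demand lattice, and let $R$ be bounded and satisfy (3). For every nondecreasing $Q:[0,T]\to\mathbb R$ and every $x\in[0,T]$,*

$$h\int_0^x(Q-G)-s\int_x^T(Q-G)\ \le\ W(Q)-W_0\ \le\ \int_0^T\ell(Q-G).\tag{6}$$

**Proof of Lemma 1.** *Lower bound.* Since $\ell(y)\ge hy$ and $\ell(y)\ge-sy$, the function

$$x\mapsto W(Q)-h\int_0^xQ+s\int_x^TQ$$

majorizes $\Phi$. It is concave because $Q$ is nondecreasing, so it majorizes $\hat\Phi$. Together with (5), this gives the first inequality.

*Upper bound.* Since $\ell$ is subadditive, it suffices to prove $W(G)\le W_0$. For measurable $S\subseteq[0,T]$, let

$$f(S)=\sup_{D\in\mathcal D}\Big\{R(D)-h\int_0^T(D-G)+(s+h)\int_S(D-G)\Big\}.$$

Null sets do not affect $f$, and $W(G)=\sup_Sf(S)$. By (5),

$$f([x,T])=W_0-\big(\hat\Phi(x)-\Phi(x)\big)\le W_0,\tag{7}$$

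with equality at contact points. We must extend this bound to arbitrary sets.

For $D,E\in\mathcal D$ we have, pointwise, $D+E=(D\vee E)+(D\wedge E)$ and

$$\mathbf 1_SD+\mathbf 1_{S'}E\le\mathbf 1_{S\cup S'}(D\vee E)+\mathbf 1_{S\cap S'}(D\wedge E).$$

Integrating, using (3), and taking suprema yields

$$f(S)+f(S')\le f(S\cup S')+f(S\cap S').\tag{8}$$

Fix $S$ and an integer $n\ge1$. For each grid point $iT/n$, $0\le i\le n$, select the nearest contact point weakly to its left and the nearest weakly to its right. List the selected points as $0=x_0<\dots<x_N=T$. Let $I_j=[x_{j-1},x_j)$, and let $\omega_j$ be the oscillation of $G$ on the interior of $I_j$. If that interior contains a grid point, it contains no contact point, so $\omega_j=0$. Otherwise $|I_j|\le T/n$. Since $G$ is monotone,

$$\sum_j|I_j|\,\omega_j\le MT/n.\tag{9}$$

Put $S_j=S\cup[x_j,T]$ and $B_j=(S\cap I_j)\cup[x_j,T]$. The union of $S_j$ and $[x_{j-1},T]$ is $S_{j-1}$, and their intersection is $B_j$. Because $x_{j-1}$ is a contact point, (7) and (8) give

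$$f(S_j)-f(S_{j-1})\le f(B_j)-W_0.\tag{10}$$

Now replace $S\cap I_j$ by the interval $[y_j,x_j)$ of the same measure. Every $D\in\mathcal D$ is nondecreasing, so its integral over the set does not fall. The integral of $G$ rises by at most $|I_j|\omega_j$. Therefore

$$f(B_j)\le f([y_j,T])+(s+h)|I_j|\omega_j\le W_0+(s+h)|I_j|\omega_j.$$

Sum (10) over $j$, using (9), $f(S_0)=W_0$, and $f(S_N)=f(S)$. This gives $f(S)\le W_0+(s+h)MT/n$. Letting $n\to\infty$ completes the proof. □

**Lemma 2.** *Under the assumptions of Lemma 1, let $k\le K$ be real numbers. Among nondecreasing functions with values in $[k,K]$, $W$ is minimized by $\operatorname{med}\{k,G,K\}$. The minimum is*

$$W_0+h\int_0^T(k-G)^++s\int_0^T(G-K)^+.\tag{11}$$

**Proof of Lemma 2.** By the upper bound in (6), the stated function costs at most (11). Choose $u\le v$ so that $G<k$ on $(0,u)$, $k\le G\le K$ on $(u,v)$, and $G>K$ on $(v,T)$. Add $\alpha$ times the lower bound in (6) at $u$ to $\beta$ times the lower bound at $v$. The terms on $(u,v)$ cancel because $\alpha s=\beta h$, leaving

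$$W(Q)\ge W_0+h\int_0^u(Q-G)+s\int_v^T(G-Q).$$

When $k\le Q\le K$, this is at least (11). □

We can now solve Problem (2).

**Theorem 1.** *Let $\mathcal D$ be a demand lattice, and define $\Phi$ and $G$ with $R=0$. If $c<sT$, then $Q^*(t)=G(t\wedge A)$ is an optimal plan, and*

$$Z^*=W_0+s\int_A^TG=\frac{h\,\Phi(0)+s\,\hat\Phi(T-c/s)}{s+h}.\tag{12}$$

*If $c\ge sT$, then $Q^*=0$ is optimal.*

**Proof of Theorem 1.** Suppose $c<sT$. For any plan $Q$, apply Lemma 2 with $k=0$ and $K=Q(T)$. Since $c=s(T-A)$,

$$Z(Q)\ge W_0+cK+s\int_0^T(G-K)^+\ge W_0+s\int_A^TG.\tag{13}$$

Both inequalities are equalities for $Q^*=G\wedge G(A)$. By (5) at $x=0$, the optimal value equals $\Phi(0)-s\int_0^AG$, which is $\alpha\Phi(0)+\beta\hat\Phi(A)$.

If $c\ge sT$, then $Z(Q)\ge cQ(T)+\Phi(0)-s\int_0^TQ\ge\Phi(0)=Z(0)$. □

**Remark 1.** Theorem 1 includes discrete time. Suppose $T$ is an integer and all paths are constant on each period $[j-1,j)$. Then $\Phi$ is a supremum of affine functions on each $[j-1,j]$, so it is convex there. Thus $\hat\Phi$ is determined by $\Phi(0),\dots,\Phi(T)$, and $Q^*$ is constant on each period. The exact problem is solved by $T+1$ linear maximizations and one concave envelope.

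**Remark 2.** The lattice assumption cannot be dropped. Take two periods, $s=h=1$, $c=0$, and only the cumulative paths $(1,1)$ and $(0,2)$. Formula (12) gives $0$, but every plan costs at least $1$ on one of these paths.

We next specialize to $\Omega$. Define

$$t_1=\beta m_b,\qquad t_2=T-\alpha m_b,\qquad t_3=T-\alpha m_a,\qquad r=a-\frac sh(b-a),$$

so that $0\le t_1\le t_2\le t_3\le T$. Let $\rho=1/a-1/b$ if $a>0$, and $\rho=0$ if $a=0$.

**Theorem 2.** *Let $\mathcal D=\mathcal D_\Omega$. If $c\ge sT$, it is optimal to order nothing. If $c<sT$, an optimal ordering rate for (2) is $q^*(t)=G'(t)$ on $[0,T-c/s]$ and $q^*(t)=0$ afterward, where $G(0)=0$ and $G'$ is as follows.*

*1. If $r\ge0$ or $\mu_a=\mu_b$:*

$$G'(t)=\begin{cases}b,&0<t<t_1,\\ a,&t_1<t<t_2,\\ r,&t_2<t<t_3,\\ b,&t_3<t<T.\end{cases}$$

*2. If $r<0$ and $\mu_a<\mu_b$:*

$$G'(t)=\begin{cases}b,&0<t<t_1\wedge\theta_1,\\ a,&t_1<t<\theta_1,\\ 0,&\theta_1<t<\theta_2,\\ b,&\theta_2<t<T.\end{cases}$$

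*Here $\theta_1=K/b+\rho(K-bt_1)^+$ and $\theta_2=T-(\mu_aT-K)^+/b$. The level $K$ is the unique root in $[\,at_3+\beta(\mu_a-a)T,\ at_2+\beta(\mu_b-a)T\,]$ of the piecewise quadratic equation*

$$KT-\frac{K^2-\big((\mu_aT-K)^+\big)^2}{2b}-\frac\rho2\big((K-bt_1)^+\big)^2=\frac{aT^2}2+(b-a)\Big(\beta m_bT-\frac{\beta m_b^2-\alpha m_a^2}2\Big).\tag{14}$$

*Empty intervals are omitted. In both cases,*

$$Z^*=\frac{sh(b-a)}{s+h}\Big(m_bT-\frac{m_a^2+m_b^2}2\Big)+s\int_{T-c/s}^TG(t)\,dt.\tag{15}$$

**Proof of Theorem 2.** We first compute $\Phi$. Exchanging the order of integration gives

$$-h\int_0^xD+s\int_x^TD=\int_0^T\lambda_x(t)\,d(t)\,dt,\qquad\lambda_x(t)=s(T-x)-\ell(x-t).$$

Write $d=a+(b-a)e$. The constraints become $0\le e\le1$ and $y:=\int_0^Te\in[m_a,m_b]$.

The weight $\lambda_x$ rises with slope $h$ until $x$ and then falls with slope $-s$. For fixed $y$, the best $e$ is therefore the indicator of the superlevel set of $\lambda_x$ of length $y$. This set is

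$$[u,u+y],\qquad u=\operatorname{med}\{0,\ x-\beta y,\ T-y\}.\tag{16}$$

The resulting value increases in $y$ up to the length of $\{\lambda_x>0\}$, which is $T\wedge((T-x)/\alpha)$, and decreases thereafter. Hence $y=\operatorname{med}\{m_a,(T-x)/\alpha,m_b\}$ is optimal.

Let $D_x$ be this maximizer and put $g(x)=D_x(x)=ax+(b-a)(x-u)$. Substituting for $y$ and $u$,

$$g(x)=\begin{cases}bx,&x\in[0,t_1],\\ ax+(b-a)\beta m_b,&x\in[t_1,t_2],\\ ax+(b-a)(s/h)(T-x),&x\in[t_2,t_3],\\ \mu_aT-b(T-x),&x\in[t_3,T].\end{cases}$$

The function $x'\mapsto\Phi(x')+h\int_0^{x'}D_x-s\int_{x'}^TD_x$ is nonnegative and vanishes at $x'=x$. Thus $\Phi'(x)=-(s+h)g(x)$ at every interior point of differentiability. As $\Phi$ is Lipschitz,

$$\Phi(x)=\Phi(0)-(s+h)\int_0^xg.\tag{17}$$

The function $g$ is continuous, with successive slopes $b,a,r,b$. In Case 1 it is nondecreasing, so $\Phi$ is concave and $G=g$.

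In Case 2, $g$ is strictly decreasing on $[t_2,t_3]$ and nondecreasing on each side. For $K\in[g(t_3),g(t_2)]$, which is the interval in the statement, define

$$G_K=g\wedge K\ \text{ on }[0,t_2],\qquad G_K=K\ \text{ on }[t_2,t_3],\qquad G_K=g\vee K\ \text{ on }[t_3,T].$$

This function is nondecreasing. It equals $K$ on $[\theta_1,\theta_2]$ and $g$ elsewhere.

The integral $\int_0^T(G_K-g)$ is continuous and strictly increasing in $K$. It is negative at $K=g(t_3)$ and positive at $K=g(t_2)$, so it has a unique zero. Direct integration shows that $\int_0^TG_K$ is the left side of (14). Since $\Phi(0)=s\int_0^T\bar D$ and $\Phi(T)=-h\int_0^T\underline D$, Equations (17) and (1) show that $\int_0^Tg$ is the right side. The zero is therefore the stated $K$.

For this $K$, the difference $G_K-g$ vanishes outside $[\theta_1,\theta_2]$. Inside, it is first nonpositive and then nonnegative, and its integral is zero. Consequently $\Phi(0)-(s+h)\int_0^xG_K$ is a concave majorant of $\Phi$ that agrees with $\Phi$ outside $(\theta_1,\theta_2)$ and is affine on $[\theta_1,\theta_2]$. It must equal $\hat\Phi$, so $G=G_K$.

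Theorem 1 now gives the plan. Equation (15) follows from (12), (1), and $W_0=\frac{sh}{s+h}\int_0^T(\bar D-\underline D)$. □

### 3.1. Discussion of Theorem 2

Suppose an adversary intends to cause a surplus before time $x$ and a shortage afterward. Its best path $D_x$ runs at rate $a$, except for one burst at rate $b$ around $x$. The curve $g(x)=D_x(x)$ makes the adversary indifferent among all choices of $x$. Where $g$ decreases, following it would require returning stock, so it is replaced by a flat segment of the same area. Lemma 1 shows that paths crossing the resulting curve many times do no more damage than paths crossing it once.

When $\mu_a=\mu_b$, the solution is especially simple: order at rate $b$, then $a$, then $b$, and stop at time $T-c/s$.

### 3.2. Comparison with the Surrogate Plan

For $c<sT$, Lemma 1 of Wagner (2018) shows that the surrogate objective is minimized by

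$$Q^W(t)=\beta\bar D(t\wedge A)+\alpha\underline D(t\wedge A).$$

Theorem 1 of that paper evaluates this plan for $\Omega$. We now measure it by the worst-case cost (2).

**Theorem 3.** *Let $0<c<sT$.*

1. *If $\mathcal D=\mathcal D_\Omega$ contains more than one path, then $Z^*<Z(Q^W)$.*
2. *If $\mathcal D$ is a demand lattice containing its envelopes, then $Z(Q^W)\le\big(1+\frac s{s+h}\big)Z^*$. For each fixed $c,h,s>0$, no smaller factor is valid for all such lattices and horizons.*

**Proof of Theorem 3.** At every time, $Q^W\le\beta\bar D+\alpha\underline D$, which means $h(Q^W-\underline D)\le s(\bar D-Q^W)$. Thus $\bar D$ is a worst-case path for $Q^W$, and

$$Z(Q^W)=s\int_0^T\bar D-s\int_0^AQ^W=\alpha\Phi(0)+\beta\Phi^W(A),\tag{18}$$

where $\Phi^W(x)=-h\int_0^x\underline D+s\int_x^T\bar D$. The function $\Phi^W$ is concave, majorizes $\Phi$, and agrees with it at $0$ and $T$. By (12),

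$$Z(Q^W)-Z^*=\beta\big(\Phi^W(A)-\hat\Phi(A)\big).\tag{19}$$

*Part 1.* Here $m_b>0$ and $m_a<T$, so (1) gives $\underline D<\bar D$ on $(0,T)$. The continuous maximizer $D_x$ cannot equal $\underline D$ before an interior point $x$ and $\bar D$ after it. Hence $\Phi<\Phi^W$ on $(0,T)$.

If $A$ is a contact point, (19) is positive. Otherwise $\hat\Phi(A)$ interpolates $\Phi$ at two contact points on either side of $A$. If one of them is interior, concavity of $\Phi^W$ gives $\hat\Phi(A)<\Phi^W(A)$. If they are $0$ and $T$, the same inequality holds because $\Phi^W$ is concave and not affine: its derivative is zero at $0$ and negative at $T$.

*Part 2.* Every plan satisfies

$$Z(Q)\ge cQ(T)+s\int_A^T\big(\bar D-Q(T)\big)=s\int_A^T\bar D.$$

Also $\hat\Phi(A)\ge\Phi(A)\ge-h\int_0^A\underline D$. So (19) is at most $\beta s\int_A^T\bar D\le\beta Z^*$.

For sharpness, put $\varepsilon=c/(hT)$ and take $\mathcal D=\{0,\ \varepsilon+\mathbf 1_{(A,T]}\}$. The constant plan $Q=\varepsilon$ costs $c(1+\varepsilon)$ on both paths. By (18), $Z(Q^W)=c(1+\varepsilon+\beta A/T)$. The ratio of these costs tends to $1+\beta$ as $T\to\infty$. □

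The restriction on $c$ in Part 1 is necessary. If $c=0$, then (19) vanishes, and if $c\ge sT$, ordering nothing is optimal in both models.

### 3.3. Discounting and Time-Varying Costs

In this subsection, $h(t)$ and $s(t)$ are positive and continuous, and $c(t)\ge0$ is continuously differentiable. The purchase cost is $\int c\,dQ=c(T)Q(T)-\int_0^Tc'Q$. Define

$$w(t)=\frac{h(t)-c'(t)}{s(t)+h(t)},\qquad\gamma(t)=c(t)-\int_t^Ts,\qquad\sigma(t)=\int_0^t(s+h).$$

Regard $\Phi(x)=\sup_{D\in\mathcal D}\{-\int_0^xhD+\int_x^TsD\}$ as a function of $\sigma(x)$. Let $G(x)$ be the negative of the slope of its least concave majorant at $\sigma(x)$.

**Corollary 1.** *Let $\mathcal D$ be a demand lattice, and suppose $w$ is nonnegative and nondecreasing. If $\gamma(0)\ge0$, it is optimal to order nothing. Otherwise $G(t\wedge A_\gamma)$ is optimal, where $A_\gamma$ is the first zero of $\gamma$.*

**Proof.** See the appendix. □

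Discounting constant costs at rate $\delta>0$ gives the constant $w=(h+\delta c)/(s+h)$, so the corollary applies. If $\delta c<s(1-e^{-\delta T})$, ordering stops at $T+\delta^{-1}\ln(1-\delta c/s)$. This dependence on $\delta$ is present even for a single demand path, where the exact and surrogate models coincide. The statement in Remark 1 of Wagner (2018) that discounting leaves the solution unchanged therefore needs an adjustment to the stopping time.

## 4. Dynamic Robust Inventory Management

We return to constant costs and let the planner observe demand at review epochs $0=\tau_0<\dots<\tau_n=T$. We first treat reoptimization of the static model, and then policies that anticipate future reviews.

### 4.1. Initial Inventory and Rolling Horizons

Let $k\in\mathbb R$ be the initial inventory position, and let $Q\ge k$ denote $k$ plus cumulative orders. The objective is $c(Q(T)-k)+W(Q)$, with $R=0$.

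**Corollary 2.** *For a demand lattice, $Q(t)=k\vee G(t\wedge A)$ is optimal if $c<sT$, and $Q=k$ is optimal otherwise.*

**Proof.** By Lemma 2, it remains to minimize the convex function $cK+s\int_0^T(G-K)^+$ over $K\ge k$. If $c<sT$, then $G(A)$ is an unconstrained minimizer, as in (13), so $K=k\vee G(A)$ is optimal. If $c\ge sT$, the function is nondecreasing. □

Suppose the history up to time $\tau<T$ is consistent with $\Omega$ and has $D(\tau)=z$. The remaining demand then lies in a set of the same form, with horizon $T-\tau$ and average-rate bounds

$$a\vee\frac{\mu_aT-z}{T-\tau}\qquad\text{and}\qquad b\wedge\frac{\mu_bT-z}{T-\tau}.$$

Theorem 2 and Corollary 2 thus solve each reoptimization in closed form.

### 4.2. Fully Adaptive Policies

A *policy* assigns to each $D\in\mathcal D_\Omega$ a plan $Q^D$ with $Q^D(0)=0$, whose restriction to $(\tau_i,\tau_{i+1}]$ depends only on the restriction of $D$ to $[0,\tau_i]$. Its worst-case cost is

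$$\sup_{D\in\mathcal D_\Omega}\Big\{cQ^D(T)+\int_0^T\ell(Q^D-D)\Big\}.$$

The state at $\tau_i$ consists of cumulative demand $z\in[\underline D(\tau_i),\bar D(\tau_i)]$ and cumulative orders $k\in[0,M]$, where $M=\mu_bT$. Put $\Delta_i=\tau_{i+1}-\tau_i$ and

$$Y_i(z)=\big\{y\in[0,\Delta_i]:\ \underline D(\tau_{i+1})\le z+a\Delta_i+(b-a)y\le\bar D(\tau_{i+1})\big\}.$$

For $x,y\in[0,\Delta_i]$, let $u=\operatorname{med}\{0,x-\beta y,\Delta_i-y\}$ and define the single-burst path

$$P_{x,y}(t)=z+at+(b-a)\operatorname{med}\{0,t-u,y\}.$$

Starting from $V_n(z,k)=ck$, define recursively

$$\Phi_i(x;z,K)=\sup_{y\in Y_i(z)}\Big\{-h\int_0^xP_{x,y}+s\int_x^{\Delta_i}P_{x,y}+V_{i+1}\big(P_{x,y}(\Delta_i),K\big)\Big\},$$

$$V_i(z,k)=\min_{k\le K\le M}\Big\{\max_{0\le x\le\Delta_i}\big[\alpha\Phi_i(x;z,K)+hkx\big]+\max_{0\le x\le\Delta_i}\big[\beta\Phi_i(x;z,K)-sK(\Delta_i-x)\big]\Big\}.\tag{20}$$

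**Theorem 4.** *For the set $\Omega$ and any review epochs, the least worst-case cost over all policies is $V_0(0,0)$. It is attained as follows. In state $(z,k)$ at $\tau_i$, choose a minimizer $K$ in (20) and let $G_i=-\hat\Phi_i'(\cdot\,;z,K)/(s+h)$. Then set*

$$Q(\tau_i+x)=\operatorname{med}\{k,G_i(x),K\}\quad(0<x<\Delta_i),\qquad Q(\tau_{i+1})=K.$$

**Proof.** See the appendix. □

The choice of an entire ordering function at each review thus reduces to the choice of the single number $K$.

## 5. Numerical Examples

Table 1 evaluates (15) and (18) on three static instances. The first two use the parameters of Figure 1 and Section 5.1 of Wagner (2018), respectively.

**Table 1.** Worst-Case Costs of the Surrogate Plan and the Optimal Plan

| $T$ | $(c,s,h)$ | $(a,\mu_a,\mu_b,b)$ | $Z(Q^W)$ | $Z^*$ | Excess of $Q^W$ |
|---|---|---|---|---|---|
| 200 | (20, 2, 1) | (6, 8, 12, 15) | 142,507 | 132,335 | 7.7% |
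| 400 | (20, 2, 1) | (0.5, 1, 1, 1.5) | 34,583 | 34,517 | 0.2% |
| 4 | (1, 1, 1) | (1, 1, 2, 2) | 9.25 | 8 | 15.6% |

The first instance falls under Case 2 of Theorem 2. The optimal plan orders at rate 15 until time 88.9, then at rate 6 until time 129.7, and nothing afterward. It buys about 1,578 units, whereas $Q^W$ buys about 2,043. These figures compare worst-case costs only; they do not rank the plans under any particular demand distribution.

## 6. Conclusion

When cumulative demand paths form a lattice and costs are linear and constant, the static min-max inventory problem is solved by following one equivalent demand curve until time $T-c/s$. For the strong-law set $\Omega$, this curve has at most four linear pieces. The resulting plan strictly improves the worst-case cost of the earlier closed form whenever demand is uncertain and $0<c<sT$. The same structure gives an exact recursion for periodic review. Our arguments do not cover ordering-rate capacities, fixed costs, or budgeted sets that are not lattices.

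## Appendix A. Auxiliary Proofs

**Proof of Corollary 1.** Let $\ell_t$ be the mismatch cost at time $t$, and let $W(Q)=\sup_D\int_0^T\ell_t(Q-D)$. We have

$$\ell_t(Q-D)=\frac{s+h}2|Q-D|+\frac{h-s}2(Q-D).$$

Apply Lemma 1 in the time variable $\sigma$, with both cost rates equal to $1/2$ and $R(D)=\int_0^T\frac{s-h}2D\,dt$. This $R$ satisfies (3) with equality, and it produces the $\Phi$ and $G$ of Section 3.3. Adding $\int_0^T\frac{h-s}2(Q-G)\,dt$ to each part of (6) gives

$$\int_0^xh(Q-G)-\int_x^Ts(Q-G)\le W(Q)-W(G)\le\int_0^T\ell_t(Q-G).\tag{A.1}$$

Since $\gamma'=(s+h)(1-w)$, the function $\gamma$ is first nondecreasing and then nonincreasing, with either phase possibly empty. Moreover, $\gamma(T)\ge0$. If $\gamma(0)\ge0$, then $\gamma\ge0$ throughout. Every plan then costs at least $\Phi(0)+\int\gamma\,dQ\ge\Phi(0)$, which is the cost of ordering nothing.

Otherwise, $\gamma\ge0$ on $[A_\gamma,T]$. Also $w\le1$ on $[0,A_\gamma)$, because $\gamma$ could not reach zero after starting to decrease from a negative value. Hence there is a probability distribution on $[0,A_\gamma]$ whose distribution function equals $w$ on $[0,A_\gamma)$. Average the lower bound in (A.1) over $x$ with this distribution. Since $h-(s+h)w=c'$, we obtain

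$$W(Q)-W(G)\ge\int_0^{A_\gamma}c'(Q-G)-\int_{A_\gamma}^Ts(Q-G).\tag{A.2}$$

Add the purchase cost and integrate by parts, using $\gamma(A_\gamma)=0$. The total cost of $Q$ is at least

$$W(G)-\int_0^{A_\gamma}c'G+\int_{A_\gamma}^TsG+\int_{A_\gamma}^T\gamma\,dQ.$$

Only the last term depends on $Q$, and it is nonnegative. For $Q(t)=G(t\wedge A_\gamma)$ it vanishes, and the upper bound in (A.1) shows that (A.2) is an equality. This plan is therefore optimal. □

**Proof of Theorem 4.** Truncating every plan at $M$ does not increase its cost on any path, so we may assume $Q\le M$. We prove two claims by backward induction on $i$:

1. $V_i$ is bounded, and it is Lipschitz in $k$ uniformly in $z$.
2. After any history with state $(z,k)$ at $\tau_i$, the least worst-case value of $cQ(T)+\int_{\tau_i}^T\ell(Q-D)$ is $V_i(z,k)$, and the stated rule attains it.

Both are immediate for $i=n$. Assume them for $i+1$, and measure time from $\tau_i$.

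The feasible demand segments on $[0,\Delta_i]$ are exactly the paths that start at $z$, have rates in $[a,b]$, and end in $[\underline D(\tau_{i+1}),\bar D(\tau_{i+1})]$. They form a demand lattice. The planner chooses a terminal level $K\in[k,M]$ and a nondecreasing segment $Q$ with values in $[k,K]$ that ends at $K$.

Later decisions may be chosen separately for each observed demand segment. By the induction hypothesis, the best guarantee following the choice of $Q$ is therefore $W(Q)$, with

$$R(D)=V_{i+1}\big(D(\Delta_i),K\big).$$

This $R$ is bounded. It satisfies (3) with equality because it depends on $D$ at only one time. For a fixed endpoint, the argument leading to (16) shows that $P_{x,y}$ maximizes the integral terms in the definition of $\Phi$. Thus the function $\Phi$ of (4) is $\Phi_i(\cdot\,;z,K)$.

By Lemma 2, the minimum of $W$ for fixed $K$ is (11), attained by $\operatorname{med}\{k,G_i,K\}$. Setting the last value of this function to $K$ does not change $W$. Since $G_i$ is nondecreasing,

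$$h\int_0^{\Delta_i}(k-G_i)^+=\max_x\ h\int_0^x(k-G_i)=\max_x\big[\alpha\hat\Phi_i(x)+hkx\big]-\alpha\Phi_i(0),$$

$$s\int_0^{\Delta_i}(G_i-K)^+=\max_x\ s\int_x^{\Delta_i}(G_i-K)=\max_x\big[\beta\hat\Phi_i(x)-sK(\Delta_i-x)\big]-\beta\Phi_i(\Delta_i).$$

A function and its least concave majorant have the same affine majorants, so $\hat\Phi_i$ may be replaced by $\Phi_i$ in both maxima. Because $W_0=\alpha\Phi_i(0)+\beta\Phi_i(\Delta_i)$, Expression (11) equals the quantity in braces in (20).

By the first claim for $i+1$, that quantity is bounded and Lipschitz in $(k,K)$, uniformly in $z$. Its minimum over $K\in[k,M]$ is therefore attained, bounded, and uniformly Lipschitz in $k$. This proves both claims for $i$. □

## References

Agra A, Santos MC, Nace D, Poss M (2016) A dynamic programming approach for a class of robust optimization problems. *SIAM J. Optim.* 26(3):1799–1823.

Ardestani-Jaafari A, Delage E (2016) Robust optimization of sums of piecewise linear functions with application to inventory problems. *Oper. Res.* 64(2):474–494.

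Bertsimas D, Thiele A (2006) A robust optimization approach to inventory theory. *Oper. Res.* 54(1):150–168.

Bienstock D, Özbay N (2008) Computing robust basestock levels. *Discrete Optim.* 5(2):389–414.

Edmonds J (1970) Submodular functions, matroids, and certain polyhedra. *Combinatorial Structures and Their Applications* (Gordon and Breach, New York), 69–87.

Fujishige S (1980) Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.* 5(2):186–196.

Gorissen B, den Hertog D (2013) Robust counterparts of inequalities containing sums of maxima of linear functions. *Eur. J. Oper. Res.* 227(1):30–43.

Guillaume R, Kasperski A, Zieliński P (2020) Robust production planning with budgeted cumulative demand uncertainty. arXiv:2009.05736.

Guillaume R, Kobylański P, Zieliński P (2012) A robust lot sizing problem with ill-known demands. arXiv:1210.5386.

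Iancu D, Sharma M, Sviridenko M (2013) Supermodularity and affine policies in dynamic robust optimization. *Oper. Res.* 61(4):941–956.

Mamani H, Nassiri S, Wagner MR (2017) Closed-form solutions for robust inventory management. *Management Sci.* 63(5):1625–1643.

Myerson RB (1981) Optimal auction design. *Math. Oper. Res.* 6(1):58–73.

Rodrigues F, Agra A, Requejo C, Delage E (2021) Lagrangian duality for robust problems with decomposable functions: The case of a robust inventory problem. *INFORMS J. Comput.* 33(2):685–705.

Shapley LS (1971) Cores of convex games. *Internat. J. Game Theory* 1:11–26.

Topkis DM (1978) Minimizing a submodular function on a lattice. *Oper. Res.* 26(2):305–321.

Wagner MR (2018) Robust inventory management: An optimal control approach. *Oper. Res.* 66(2):426–447.
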